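\documentclass[a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[english]{babel}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mean}{\operatorname{\mathbb{E}}}
\newcommand{\TT}{\mathbf{T}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\par\noindent{\bf Proof} }{\hfill $\square$\par\medskip}
\newcounter{exampleno}
\newenvironment{example}{\par\medskip\refstepcounter{exampleno}\noindent{\bf Example \arabic{exampleno}} }{\hfill $\square$\par\medskip}

\title{Crystallisation of Gibbsian T-tessellations\\ with strong length and area penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

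\begin{document}
\maketitle

\begin{abstract}
In 2013, Ki\^eu, Adamczyk-Chauvat, Monod and Stoica defined Gibbs T-tessellations of a bounded domain and left open their behaviour in the whole plane. We determine this behaviour for the model with segment activity $\tau$, a length penalty $\beta>2\tau/\pi$ and a sufficiently large penalty on squared cell areas. The energy is a sum over cells, has no hard core and is invariant under rigid motions. Nevertheless, seen from a uniform point of a growing convex polygon, every limit of the model is a crystal. It contains infinite parallel lines at an exactly constant spacing, and the strips between them are filled independently by a renewal process. Thus rotation and translation invariance are both spontaneously broken, in the plane and at positive temperature. The result applies in particular to the Arak--Clifford--Surgailis tessellation with a strong area penalty. The main tool is a Peierls-type estimate which covers all defects, including dislocations and grain boundaries.
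\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Tessellations with T-shaped vertices are used to describe field patterns and crack networks. Ki\^eu, Adamczyk-Chauvat, Monod and Stoica \cite{kams} proposed a flexible way of modelling them: a reference measure is built from Poisson lines, and an energy controls features such as the total edge length or the dispersion of cell areas. Kahn \cite{kahn} proved that these Gibbs models are well defined in bounded domains, and they have been applied to agricultural landscapes \cite{landscape}.

Their extension to the whole plane is stated as an open problem in \cite{kams}. Whole-plane theories exist for related objects: the solvable T-tessellation of Arak, Clifford and Surgailis \cite{acs,thale}, Gibbs Voronoi diagrams \cite{ddg}, tessellations obtained by repeated cell division \cite{gst}, and polygonal fields made of closed contours, for which Nicholls \cite{nicholls} and Schreiber \cite{schreiber} studied a phase where the symmetry between two colours is broken.

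In this paper we identify the large-domain limit of the model that combines the length penalty of \cite[Example 2]{kams} with the area penalty of \cite[Example 3]{kams}. We assume that the length penalty exceeds $2\tau/\pi$, where $\tau$ is the activity of segments, and that the area penalty is large enough. The area penalty was introduced to make cell sizes more even. It turns out to create long-range order. In the limit, the tessellation contains a family of complete parallel lines, and these lines are exactly equidistant. Nothing in the energy refers to a direction, an angle or a lattice.

This behaviour has no counterpart for the point processes on which the theory of \cite{kams} is patterned. Under mild assumptions, planar particle systems with short-range pair interactions keep their translation symmetry \cite{fp,richthammer}. Orientational order was proved in \cite{mr,hmr} for planar models whose particles are labelled by a given lattice, so that dislocations are excluded by definition. Nematic and columnar phases are known for lattice models \cite{ivz,hp}, where the broken symmetries are discrete. Here the symmetries are continuous and every T-tessellation has positive density.

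The order comes from the straightness of segments. Heuristically, a segment of length $L$ lying between two rows of cells must have both ends within $L^{-1/2}$ of their preferred heights. The lines that achieve this have a measure of order $L^{-2}$, which is summable in $L$. As in the Poland--Scheraga model \cite{ps,fisher}, a summable weight with a small prefactor makes one infinite segment more favourable than a chain of finite ones. Most of the work consists in controlling the arbitrary configurations that may surround the ends of segments.

Section~\ref{sec:ladders} introduces ladders and two ways of simplifying a T-tessellation. The model and the main theorem are given in Section~\ref{sec:model}. Section~\ref{sec:weights} contains the Peierls-type estimate. Thin strips are analysed in Section~\ref{sec:strip}, by a decomposition into irreducible pieces in the spirit of Ornstein--Zernike theory \cite{civ}. This determines the spacing of the crystal and the filling of its strips. Convergence is established in Section~\ref{sec:convergence}. Random objects are printed in bold type, and the longer proofs are given in appendices.

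\section{Ladders and reduced T-tessellations}
\label{sec:ladders}

For a compact convex set $K$, let $a(K)$ be its area and $b(K)$ \emph{half} its perimeter. Let $D$ be a compact convex polygon with $k$ sides. A \emph{T-tessellation} of $D$ is a finite subdivision into convex cells in which every vertex, apart from those of $D$, has three edges, two of them aligned. Its \emph{segments} are the maximal unions of aligned contiguous edges, and no two of them may lie on one line. The sides of $D$ count as segments; the others are \emph{internal}. We write $n(T)$ and $l(T)$ for the number and the total length of internal segments, and $n_\partial(T)$ for the number of their ends on $\partial D$. There are $n(T)+1$ cells. Every end of an internal segment is a corner of two cells, so the cells have $4n(T)+k$ sides in all.

Let $\tau>0$ and let $\nu$ be the motion invariant measure on lines that gives mass $2\tau b(K)/\pi$ to the lines hitting $K$. Define a measure on T-tessellations by
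\begin{equation*}
\int f\,dm_D=\sum_{n\ge0}\frac1{n!}\int\sum_{T\in\mathcal T(l_1,\dots,l_n)}f(T)\;\nu(dl_1)\cdots\nu(dl_n),
\end{equation*}
where $\mathcal T(l_1,\dots,l_n)$ consists of the tessellations with $n$ internal segments, one on each line $l_i$. This measure is finite \cite[Theorem 2.2]{kahn}. After normalisation it is the completely random T-tessellation of \cite{kams} with parameter $\tau$. Null sets are ignored throughout.

Write $T'\subset T$ if every segment of $T'$ is a segment of $T$. Then $T$ induces a tessellation $T_c$ of each cell $c$ of $T'$, called the \emph{content} of $c$. By distributing the lines among $T'$ and the contents, one obtains for $f\ge0$
\begin{equation}
\label{eq:split}
\int\sum_{T'\subset T}f\big(T',(T_c)_c\big)\,m_D(dT)=\iint f\big(T',(T_c)_c\big)\prod_c m_c(dT_c)\;m_D(dT').
\end{equation}

An internal segment has two \emph{banks}, one facing each half-plane. A side of $D$ has one bank. Each side of a cell lies on a bank, and each internal segment joins two banks.

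\begin{definition}
Two internal segments that join the same two banks bound, with these banks, a convex quadrilateral called a \emph{ladder}. The segments are its \emph{rungs} and the banks are its \emph{rails}. Its four \emph{widths} are the distances from each corner to the line of the opposite rail. A cell which is a ladder is a \emph{ladder cell}.

Given $w_0\in(0,1/10]$ and $\eta\in(0,1/20]$, a ladder $Q$ is \emph{good} if its rungs have length at most $1$ and its widths lie in $[(1-\eta)w_0,(1+\eta)w_0]$. It is \emph{long} if it is good and $b(Q)\ge100$.
\end{definition}

The two sides of a good ladder $Q$ that lie on its rails have lengths in $[b(Q)-2,b(Q)]$. Hence the angle $\psi$ between the rails of a long ladder satisfies
\begin{equation}
\label{eq:angle}
\tan\psi\le 3\eta w_0/b(Q).
\end{equation}

\begin{proposition}
\label{prop:maximal}
The good ladders of $T$ that are maximal for inclusion have disjoint interiors, and no two of them have the same rails. Their family does not change if the content of one of them is replaced by another content.
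\end{proposition}

\begin{proof}
We first show that two overlapping ladders $Q,Q'$, neither containing the other, have the same rails. Segments do not cross, so a segment that meets the interior of $Q'$ lies in $Q'$. Some side of $Q$ meets that interior. If a rail of $Q$ did, both rungs of $Q$ would too, and $Q\subset Q'$. So a rung of $Q$ crosses $Q'$ from boundary to boundary. If it ended on a rung of $Q'$, the other rung of $Q$ would enter $Q'$ from the same bank, and again $Q\subset Q'$. Hence it joins the rails of $Q'$.

Two good ladders with the same rails lie in a common good ladder, bounded by their extreme rungs. This proves the first assertion. Let $Q'$ be maximal, with any content, and let $Q$ be a good ladder not contained in $Q'$. If a rung of $Q$ met the interior of $Q'$, the rails would be the same, and the other rung of $Q$ would contradict maximality. So the good ladders not contained in $Q'$ do not depend on its content.
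\end{proof}

We use two ways of simplifying $T$.
\begin{itemize}
\item $T^\bullet$ is obtained by deleting every segment which is a rung of two ladder cells.
\item $T^\circ$ is obtained by emptying the maximal good ladders, and then deleting every segment which is a rung of two ladder cells that are not good.
\end{itemize}

\begin{definition}
A T-tessellation is \emph{reduced} if it contains no row of four ladder cells, each sharing a rung with the next.
\end{definition}

Clearly $T^\bullet$ is reduced. So is $T^\circ$. Indeed its good ladder cells are the maximal good ladders of $T$, so a row contains at most one of them, and it does not contain two consecutive cells that are not good.

\section{A Gibbs model with length and area penalties}
\label{sec:model}

Let $\alpha\ge0$, $\beta>0$ and $\vartheta\in[1,2]$. We study the Gibbs T-tessellation with distribution $Z(D)^{-1}h(T)\,m_D(dT)$, where
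\begin{equation}
\label{eq:model}
h(T)=\vartheta^{\,n_\partial(T)}\exp\Big(-\beta\,l(T)-\alpha\sum_{c}a(c)^2\Big)
\end{equation}
and the sum runs over cells. The boundary weight $\vartheta$ is included for the sake of the following example.

\begin{example}
\label{ex:acs}
Take $\beta=4\tau/\pi$ and $\vartheta=2$. There are $2n(T)-n_\partial(T)$ internal vertices, so for $\alpha=0$ we recover the Arak--Clifford--Surgailis model of \cite[Example 2]{kams} with parameter $4\tau$. This model is the restriction to $D$ of a stationary isotropic tessellation whose intersection with any fixed line is a Poisson process \cite{acs,thale}. Theorem~\ref{thm:main} describes the same family for large $\alpha$.
\end{example}

A \emph{grating} with spacing $w$ is the image of $\R\times w\Z$ under a rigid motion. Consider a distribution on T-tessellations of $\R\times[0,w]$ which is invariant under the isometries of this strip. The \emph{crystal} on a grating is obtained by filling its strips independently according to that distribution. For convergence in distribution, a tessellation is identified with the counting measure of its cells, with the vague topology over compact convex sets in the Hausdorff metric.

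\begin{theorem}
\label{thm:main}
Let $\tau>0$ and $\beta>2\tau/\pi$. There is $\alpha_0$ such that, for every $\alpha\ge\alpha_0$, there exist $w>0$, $P\in\R$ and an invariant distribution on T-tessellations of $\R\times[0,w]$, with bounded cells and bounded internal segments, for which the following holds.

Let $D$ be any convex polygon and $\vartheta\in[1,2]$. Let $\TT_R$ follow the model \eqref{eq:model} in $RD$, and let $\XX_R$ be an independent uniform point of $RD$. As $R\to\infty$:
\begin{enumerate}
\item[(i)] $\log Z(RD)=P\,a(RD)+O(R\log R)$.
\item[(ii)] With probability $1-O(R^{-1/12}\log R)$ there is a grating with spacing $w$ each of whose lines stays, in the disc of centre $\XX_R$ and radius $R^{1/4}$, within distance $O(R^{-1/12})$ of a single segment of $\TT_R$.
\item[(iii)] Every sequence $R\to\infty$ has a subsequence along which $\TT_R-\XX_R$ converges in distribution. Every limit is the crystal on a stationary random grating with spacing $w$.
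\end{enumerate}
As $\alpha\to\infty$, $w\sim(2\tau/\pi)u_0\,\alpha^{-1/2}$ and $P\sim-p_0\,\alpha^{1/2}$, where $u_0$ and $p_0$ are given by Lemma~\ref{lem:F} with $\pi\beta/(2\tau)$ in place of $\beta$.
\end{theorem}

The strip distribution is constructed in Definition~\ref{def:strip}. Given its direction, a stationary grating has a uniform offset, so two limits can differ only by the law of the direction. In particular, after an independent uniform rotation, $\TT_R-\XX_R$ converges to a limit that depends neither on $D$ nor on $\vartheta$. The grating can be read off from a crystal as its set of complete lines. Crystals on different gratings are therefore mutually singular, and no limit is mixing.

From now on the unit of length is chosen so that $\tau=\pi/2$. Then $\beta>1$, the lines hitting $K$ have measure $b(K)$, and $\nu=\frac12\,dv\,d\theta$ in terms of the signed distance $v$ to the origin and the direction $\theta\in[0,\pi)$. Put
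\begin{equation*}
\delta=\alpha^{-1/2},\qquad t(c)=a(c)/\delta,\qquad W_p(c)=\exp\big(p\,t(c)-t(c)^2-\beta\,b(c)\big).
\end{equation*}
For every real $p$,
\begin{equation}
\label{eq:cells}
\vartheta^{\,n_\partial(T)}\prod_cW_p(c)=e^{p\,t(D)-\beta b(D)}\,h(T).
\end{equation}
Consider a strip of width $u\delta$ divided by transversal segments only. For small $\delta$, the weight of one cell, integrated over the next segment, is close to
\begin{equation*}
F_p(u)=\int_0^\infty\exp(pus-u^2s^2-\beta s)\,ds .
\end{equation*}
Note that $F_p(0)=1/\beta<1$ and that $F_p(u)\to0$ as $u\to\infty$.

\begin{lemma}
\label{lem:F}
For $\beta>1$ there is a unique $p_0=p_0(\beta)$ with $\sup_uF_{p_0}(u)=1$. The supremum is attained at a single point $u_0>0$, and $F_{p_0}''(u_0)<0$. Moreover $\sup_uF_p(u)<1$ for $p<p_0$, and $p_0'(\beta)=1/u_0$.
\end{lemma}

\begin{proof}
Let $G(y)=\int_0^\infty e^{yt-t^2}dt$. With $y=p-\beta/u$,
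\begin{equation*}
1-F_p(u)=\frac{G(y)}\beta\Big(y+\frac\beta{G(y)}-p\Big).
\end{equation*}
The number $\sqrt2\,G(y)$ is Mills' ratio $e^{x^2/2}\int_x^\infty e^{-s^2/2}ds$ at $x=-y/\sqrt2$. Sampford \cite{sampford} proved that the reciprocal of this ratio has a positive second derivative on $\R$. Since $1/G(y)\sim|y|$ as $y\to-\infty$ and $\beta>1$, the function $y+\beta/G(y)$ tends to $+\infty$ in both directions. It has a unique, non-degenerate minimum at some $y_0$. Let $p_0$ be the minimal value and $u_0=G(y_0)$. All claims follow, the last one by differentiating the minimum with respect to $\beta$.
\end{proof}

We take $w_0=u_0\delta$ in the definition of good ladders. The number $\eta$ will be fixed in Proposition~\ref{prop:ladder}, independently of $\delta$. Constants denoted by $C$ may change from line to line. Up to the end of Section~\ref{sec:strip}, and in the corresponding appendices, they depend neither on $\delta$ nor on the domain.

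\section{Weights of reduced T-tessellations}
\label{sec:weights}

We first integrate out the rungs that are deleted in $T^\bullet$ and $T^\circ$. Let $Q$ be a convex quadrilateral with two opposite sides designated as rails. A \emph{run} in $Q$ is a tessellation whose internal segments, if any, all join the rails. Its cells are regarded as ladders. For $z,q,\beta'>0$ and $p\in\R$, put
\begin{equation*}
V(c)=z\,e^{p\,t(c)-q\,t(c)^2-\beta'b(c)},\qquad F_V(u)=z\int_0^\infty e^{pus-qu^2s^2-\beta's}\,ds .
\end{equation*}
The function $F_V$ depends continuously on these parameters, uniformly in $u\ge0$. So the conditions below are stable under small changes of the parameters.

\begin{proposition}
\label{prop:runs}
The following bounds hold for small $\delta$, uniformly in $Q$.
\begin{enumerate}
\item[(a)] If $\sup F_V<1$, the $m_Q$-integral of $\prod_cV(c)$ over runs is at most $C$.
\item[(b)] If $\sup F_V<e^{\beta'/2}$ and $\sup\{F_V(u):|u-u_0|\ge\eta u_0/2\}<1$, its integral over runs without a good cell is at most $C$.
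\item[(c)] For any $V$, the integral of $16^{n(T)}\prod_cV(c)$ over runs is at most $Ce^{Cx}$, where $x$ is the length of either rail side of $Q$.
\end{enumerate}
\end{proposition}

The proof is given in Appendix~\ref{app:runs}. Part (b) will show that the cells of $T^\circ$ which are not long have a cost proportional to their size. A long ladder of the optimal width, in contrast, costs nothing per unit length. For a number $w>0$, define the \emph{strain} of a long ladder by
\begin{equation*}
E(Q)=b(Q)\,\delta^{-2}\max\{(d-w)^2: d\text{ a width of }Q\}.
\end{equation*}
A \emph{marking} of a tessellation is a set $\cL$ of long ladder cells, no two of which have the same rails. Put
\begin{equation*}
\Omega(T,\cL)=\sum_{c\notin\cL}\big(b(c)+t(c)\big)+\sum_{c\in\cL}E(c).
\end{equation*}

\begin{proposition}
\label{prop:count}
There is an absolute constant $c_0>0$ with the following property. For every $\kappa>0$ there is $C$ such that, for small $\delta$, all $w$, all $n\ge0$ and all convex polygons $D$ with $k$ sides,
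\begin{equation*}
\int_{\{T\text{ reduced},\ n(T)=n\}}\ \sum_{\cL}e^{-\kappa\Omega(T,\cL)}\,m_D(dT)\le C^{n+k}\,\delta^{\,c_0(n-35k)^+},
\end{equation*}
where the sum runs over markings.
\end{proposition}

This is the central estimate, proved in Appendix~\ref{app:count}. Its right-hand side does not depend on the size of $D$, although marked cells may be arbitrarily long.

\begin{corollary}
\label{cor:sub}
If $\sup F_V<1$, there is $\kappa>0$ such that, for small $\delta$,
\begin{equation*}
\int\prod_cV(c)\prod_{c\text{ not a ladder cell}}e^{t(c)}\;dm_D\le C^ke^{-\kappa b(D)}.
\end{equation*}
\end{corollary}

\begin{proof}
Choose $\kappa$ so small that Proposition~\ref{prop:runs}(a) applies to $Ve^{2\kappa(b+t)}$. Half perimeters are subadditive, so the runs in a ladder cell $c$ of $T^\bullet$ have total weight at most $Ce^{-2\kappa(b(c)+t(c))}$. The other cells obey the same bound because $q>0$. By \eqref{eq:split}, the tessellations for which $T^\bullet$ lies in a set $\mathcal A$ contribute at most
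\begin{equation}
\label{eq:sub}
e^{-\kappa b(D)}\int_{\mathcal A}C^{n(T')+1}e^{-\kappa\Omega(T',\emptyset)}\,m_D(dT').
\end{equation}
Apply Proposition~\ref{prop:count} and sum over $n$.
\end{proof}

\section{T-tessellations of a thin strip}
\label{sec:strip}

The function $F_p$ ignores the local defects inside a strip. These have a positive density and change the optimal width, so they must be summed exactly.

\subsection{Renewal structure}

Consider the reference strip $\R\times[0,w_0]$. A \emph{rung of the strip} is a segment $r$ joining its two boundary lines. Its \emph{position} $x(r)$ is the abscissa of its midpoint, and $\nu(dr)=\frac12\sin\theta\,d\theta\,dx$. A rung is \emph{steep} if its horizontal extent is at most $\sqrt\delta$. Two disjoint rungs $r,r'$, with $r'$ on the right, bound a quadrilateral $Q(r,r')$, whose \emph{length} is $x(r')-x(r)$.

A \emph{standard cell} is a cell $Q(r,r')$ with steep rungs and length greater than $\sqrt\delta$. Two steep rungs that far apart never cross, and the area between them depends only on their positions. Standard cells therefore decouple the parts on their two sides.

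The \emph{size} of a tessellation is $N=\sum_c(1+b(c)+t(c)^2)$. For $\kappa_1>0$ put
\begin{equation*}
\Gamma(r,r')=\int_{\{\text{no standard cell}\}}e^{\kappa_1N}\prod_cW_{p_0}(c)\;dm_{Q(r,r')} .
\end{equation*}

\begin{proposition}
\label{prop:clusters}
There is $\kappa_1\in(0,1/2)$ such that, for small $\delta$, $\Gamma\le C$ and $\int\Gamma(r,r')\,\nu(dr')\le C$ for all $r$. This integral tends to $0$ with $\delta$, uniformly over steep $r$.
\end{proposition}

The proof is given in Appendix~\ref{app:clusters}. A \emph{cluster} is either a single steep rung $r$, or two steep rungs $r,r'$ together with a tessellation $T$ of $Q(r,r')$ without a standard cell. Clusters are measured by $\nu(dr)$ in the first case and by $\nu(dr)\nu(dr')m_{Q(r,r')}(dT)$ in the second. A \emph{piece} $\gamma$ is a cluster whose first rung has a position $s>\sqrt\delta$. It stands for a standard cell starting at position $0$, followed by this cluster. Its length $|\gamma|$ is the position of its last rung. Its size $N(\gamma)$ is $1+s+(u_0s)^2$, plus the size of $T$ in the second case.

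Any tessellation of a quadrilateral $Q(r_0,r_1)$ that has a standard cell decomposes uniquely into
\begin{equation}
\label{eq:decomposition}
\text{an end part, translated pieces, a last standard cell, an end part.}
\end{equation}
The end parts contain no standard cell and may be empty. If there is no standard cell, the whole tessellation is counted as an end part.

Other widths are reached by the matrix $A_\lambda=\operatorname{diag}(\lambda^2,\lambda)$. It multiplies $\nu$ by $\lambda^6|A_\lambda\hat e|^{-3}$ at a line with unit direction $\hat e$. Accordingly, define
\begin{align*}
\omega_{\lambda,p}(\gamma)={}&\exp\Big((pu_0\lambda^3-\beta\lambda^2)|\gamma|-\lambda^6\Big((u_0s)^2+\sum_ct(c)^2\Big)\Big)\\
&\times\prod_e\lambda^6|A_\lambda\hat e|^{-3}e^{-\beta|A_\lambda e|},
\end{align*}
where $c$ runs over the cells of the cluster and $e$ over its internal segments and its bounding rungs. Let $\rho(\lambda,p)=\int\omega_{\lambda,p}(\gamma)\,d\gamma$.

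\begin{proposition}
\label{prop:optimal}
There are $\eta_1,c_1>0$ such that the following holds for small $\delta$ and $|\lambda-1|,|p-p_0|\le\eta_1$. First,
\begin{equation}
\label{eq:moment}
\omega_{\lambda,p}\le\omega_{1,p_0}\,e^{\kappa_1N/4},\qquad\int\omega_{1,p_0}\,e^{\kappa_1N}d\gamma\le C .
\end{equation}
Second, there is a unique $p_*$ with $\max_\lambda\rho(\lambda,p_*)=1$. The maximum is attained at a single point $\lambda_*$, and
\begin{equation}
\label{eq:quadratic}
\rho(\lambda,p_*)\le1-c_1(\lambda-\lambda_*)^2 .
\end{equation}
Finally $(\lambda_*,p_*)\to(1,p_0)$ as $\delta\to0$.
\end{proposition}

\begin{proof}
We have $\omega_{1,p_0}\le e^{p_0u_0s-u_0^2s^2-\beta s}\prod_cW_{p_0}(c)$. By Proposition~\ref{prop:clusters}, the integral in \eqref{eq:moment} is bounded, and the clusters other than single rungs contribute $o(1)$ to it. Near $(1,p_0)$, the first and second derivatives of $\log\omega_{\lambda,p}$ are bounded by $CN$. This gives the first bound in \eqref{eq:moment}. It also shows that these clusters contribute $o(1)$ to $\rho$ and to its first two derivatives.

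For single rungs, use $\int_0^\pi\lambda^6|A_\lambda\hat e|^{-3}\frac12\sin\theta\,d\theta=\lambda^2$. By dominated convergence, $\rho(\lambda,p)\to F_p(\lambda u_0)$ uniformly, together with its first two derivatives. By Lemma~\ref{lem:F}, $\partial_\lambda^2\rho\le-2c_1$ if $\eta_1$ and $\delta$ are small. Since $\rho$ is strictly increasing in $p$, the remaining claims follow from the same lemma.
\end{proof}

\begin{definition}
\label{def:strip}
Put $w=\lambda_*w_0$, $P=-p_*/\delta$ and $W=W_{p_*}$. Place independent pieces with probability density $\omega_*=\omega_{\lambda_*,p_*}$ end to end, as a stationary renewal process on $\R$, and apply $A_{\lambda_*}$. The law of the resulting tessellation of $\R\times[0,w]$ is the \emph{strip distribution}.
\end{definition}

Under $\omega_*$ the length of the standard cell and the shape of the cluster are independent, and the law of the shape is invariant under reflections. Hence the strip distribution is invariant under the isometries of the strip. Returning to the original unit of length gives the asymptotics of $w$ and $P$ in Theorem~\ref{thm:main}. Strain is from now on measured with respect to this $w$.

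\subsection{Ladders with non-parallel rails}

Suppose that one rail is the horizontal axis and the other is the line $Y=w_0(\lambda_0+gX)$. They are the images of the boundary lines of the reference strip under the projective map
\begin{equation*}
\Phi(x,y)=\frac{(\lambda_0^2x,\ \lambda_0y)}{1-g\lambda_0x}.
\end{equation*}
Put $\lambda(x)=\lambda_0/(1-g\lambda_0x)$. Then $\lambda'=g\lambda^2$, $\det D\Phi=\lambda^3$ and $D\Phi=A_{\lambda(x)}+O(|g|)$ wherever $\lambda$ is bounded. Being projective, $\Phi$ maps T-tessellations to T-tessellations. It multiplies $\nu$ by $J(e)=(\det D\Phi)^2|D\Phi\,\hat e|^{-3}$, evaluated at any point of the line. So for $Q=\Phi(Q(r_0,r_1))$, the measure $\prod_cW(c)\,dm_Q$ pulls back to the density
\begin{equation}
\label{eq:pullback}
e^{p_*t(Q)-\beta b(Q)}\prod_ce^{-t(\Phi c)^2}\prod_{e\text{ internal}}J(e)\,e^{-\beta|\Phi e|}
\end{equation}
with respect to $m_{Q(r_0,r_1)}$.

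Assume that $r_0$ and $r_1$ have bounded length, that $|\lambda-1|\le2\eta$ on $Q(r_0,r_1)$, and that $|g|\le3\eta/\max(1,b(Q))$. By \eqref{eq:angle} this holds for long ladders. The first factor in \eqref{eq:pullback} is then within a bounded ratio of $\exp\int_{x(r_0)}^{x(r_1)}(p_*u_0\lambda^3-\beta\lambda^2)\,dx$. Distribute this integral and the other factors among the parts in \eqref{eq:decomposition}. On a piece $\gamma$ starting at position $x$, the matrix $D\Phi$ differs from $A_{\lambda(x)}$ by $O(\min(\eta,|g|N))$, where $N=N(\gamma)$. So the share of this piece is
\begin{equation}
\label{eq:share}
\omega_{\lambda(x),p_*}(\gamma)\,\exp\big(O(\min(\eta,|g|N)\,N)\big).
\end{equation}
For $g=0$ there is no error.

A long ladder can be placed on the horizontal axis in four ways, up to translation. For a tessellation of it, add up the lengths of the standard cells, clusters and end parts of the pulled back tessellation that are longer than $M$. Let $U_M$ be the largest of the four sums, and $U_\infty=0$.

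\begin{proposition}
\label{prop:ladder}
There are $\eta,\kappa,M_0>0$ and numbers $\eps_M\to0$, with $\eps_\infty=0$, such that for small $\delta$, every long ladder $Q$ and every $M\in[M_0,\infty]$,
\begin{equation*}
\int e^{\kappa U_M}\prod_cW(c)\;dm_Q\le C\exp\big(-2\kappa E(Q)+\eps_M\,b(Q)\big).
\end{equation*}
If $Q$ is good but not long, $\int\prod_cW(c)\,dm_Q\le C$.
\end{proposition}

The proof is given in Appendix~\ref{app:ladder}.

\section{Convergence to the crystal}
\label{sec:convergence}

Now $\delta$ is small and fixed, and constants may depend on $\delta$ and $D$. For a tessellation $T$, let $\Omega(T)$ be the value of $\Omega(T^\circ,\cL)$ when $\cL$ consists of all long cells of $T^\circ$. This is a marking by Proposition~\ref{prop:maximal}. Let $U_M(T)$ be the sum of $U_M$ over the contents of these cells.

\begin{proposition}
\label{prop:global}
As $R\to\infty$, $\log Z(RD)=P\,a(RD)+O(R\log R)$. For $M\in[M_0,\infty]$ and large $R$,
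\begin{equation}
\label{eq:global}
\mean\big[n(\TT_R^\circ)+\Omega(\TT_R)+U_M(\TT_R)\big]\le CR\log R+C\eps_MR^2 .
\end{equation}
\end{proposition}

This is proved in Appendix~\ref{app:global}, and contains part (i) of Theorem~\ref{thm:main}.

Let us deduce part (ii). For $\varrho\ge1$ and small $\xi>0$, call a point $x\in RD$ \emph{regular} if the disc $B(x,2\varrho)$ meets none of the following: the boundary of $RD$; a cell of $T^\circ$ that is not long; a rung of a long cell; a long cell having a width outside $[w-\xi,w+\xi]$. A cell of the last kind satisfies $a(c)+b(c)\le CE(c)/\xi^2$. The $2\varrho$-neighbourhood of a convex set has area $a+4\varrho b+4\pi\varrho^2$. So \eqref{eq:global} with $M=\infty$ gives
\begin{equation}
\label{eq:regular}
\mathbb P(\XX_R\text{ is not regular})\le C\,(\varrho^2+\varrho\,\xi^{-2})\,\frac{\log R}R .
\end{equation}

If $x$ is regular, no segment of $T^\circ$ ends in $B(x,2\varrho)$. Each segment of $T^\circ$ that meets $B(x,\varrho)$ therefore crosses $B(x,2\varrho)$ along a chord longer than $\varrho$, with a single long cell on each bank. Two consecutive chords are at distance $w\pm\xi$ from each other's lines along their whole length, so they make an angle $O(\xi/\varrho)$. There are $O(\varrho)$ of them. Their directions thus agree up to $O(\xi)$, and they stay within $O(\varrho\xi)$ of consecutive lines of a grating with spacing $w$. Part (ii) follows by taking
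\begin{equation}
\label{eq:choice}
\varrho=2R^{1/4},\qquad\xi=R^{-1/3}.
\end{equation}

For part (iii) it remains to identify the contents of the long cells near $\XX_R$. This is done in Appendix~\ref{app:limit}. That appendix also shows that the limits are Gibbs T-tessellations of the plane, in the following sense.

\begin{proposition}
\label{prop:gnz}
The crystal on any grating with spacing $w$ satisfies the Georgii--Nguyen--Zessin formulae of \cite[Section 4]{kams} for splits and flips. The ratios of densities in these formulae are computed from the change of $-n\log\tau+\beta l+\alpha\sum_ca(c)^2$ under the move.
\end{proposition}

\section{Discussion}

In the regime of Theorem~\ref{thm:main}, the model does not meet the area penalty with small cells of balanced shape. It makes cells of width of order $\alpha^{-1/2}$ and length of order one, and arranges them in perfectly regular rows. This matters for applications, because statistical arguments that rely on isotropy or on spatial mixing are not justified by the isotropy and the locality of the energy alone.

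Several questions are not settled here.
\begin{itemize}
\item We give no numerical value of $\alpha_0$. In Example~\ref{ex:acs} there is no crystal for $\alpha=0$ and there is one for large $\alpha$. Does the crystal melt at a positive value of $\alpha$?
\item The law of the direction is not identified. The lower bound in Appendix~\ref{app:global} pays a power of $R$ for each strip, which suggests that the shape of $D$ selects directions needing few strips.
\item The assumption $\beta>2\tau/\pi$ is what makes $F_p(0)<1$. The examples of \cite{kams} without a length penalty are not covered, nor is the angle penalty of \cite[Example 4]{kams}.
\end{itemize}

Proposition~\ref{prop:count} does not use the particular form of the energy. It should be useful for other energies under which a thin strip has a unique, non-degenerate optimal width.

\appendix

\section{Proof of Proposition \ref{prop:runs}}
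\label{app:runs}

On runs with $j$ internal segments, $m_Q$ is the product measure $\nu^{\otimes j}$ on the ordered rungs. We integrate the rungs one after the other and bound the weight of the last cell by $\sup V$.

Fix a rung $r$. The next rung $r'$ closes a cell $c$ with sides of lengths $x$ and $y$ on rails $1$ and $2$. Let $s=(x+y)/2$, so that $b(c)\ge s+|r|/2$. Let $\theta_1,\theta_2$ be the angles of $r'$ with the rails. For a fixed direction, $|ds/dv|=\frac12(1/\sin\theta_1+1/\sin\theta_2)$, and hence $|dv/ds|\le\frac12(\sin\theta_1+\sin\theta_2)$. Integrating over directions shows that
\begin{equation}
\label{eq:density}
\text{the image of $\nu(dr')$ under $r'\mapsto s$ has density at most $1$.}
\end{equation}
Since $V\le Ce^{-t-\beta'b}$, it follows that $\int V(c)\,\nu(dr')\le C$.

The lines with $x\le\eps$ have measure at most $\eps$. So $\int16e^{-Kx}V(c)\,\nu(dr')\le1/2$ for a large constant $K$, which proves (c).

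For (a) and (b), let $K$ be large and then $\eps\in(0,1)$ small. Call $r'$ \emph{exceptional} if $b(c)>K$, or $t(c)>K$, or $\min(x,y)<\eps$, or if it makes an angle less than $\eps$ with a rail. By \eqref{eq:density}, the first two cases contribute at most $C(e^{-K}+e^{-\beta'K/2})$ to $\int V(c)\,\nu(dr')$. In the other cases $r'$ hits a fixed disc of radius $K$, and the contribution is at most $CK\eps$.

Let $\delta u_i(r)$ be the distance to the line of rail $i$ from the end of $r$ on the other rail. Cutting $c$ along a diagonal gives
\begin{equation}
\label{eq:area}
2t(c)=x\,u_1(r)+y\,u_2(r')=x\,u_1(r')+y\,u_2(r).
\end{equation}
If $r'$ is not exceptional, the four numbers $u_i(r),u_i(r')$ are thus at most $2K/\eps$, and $|r'|\le2K\delta/(\eps\sin\eps)\le\eps$ for small $\delta$.

Partition $[0,\infty)$ into finitely many intervals of length $\eps$ that cover $[0,2K/\eps]$, and one unbounded interval. Call $c$ \emph{level} if $u_i(r)$ and $u_i(r')$ lie in the same interval for $i=1,2$. Each $u_i$ is monotone along a run, so the number of cells of a run that are not level is bounded in terms of $K$ and $\eps$.

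Let $c$ be level and $r'$ not exceptional, and let $\psi$ be the angle between the rails. Then
\begin{equation*}
\delta|u_1(r')-u_2(r')|\le|r'|\,|\sin\psi|\le x\,|\sin\psi|=\delta|u_2(r')-u_2(r)|\le\delta\eps .
\end{equation*}
So the four numbers are within $3\eps$ of $u=u_1(r)$, and $|t(c)-us|\le3K\eps$ by \eqref{eq:area}. The function $e^{pt-qt^2}$ is Lipschitz, so \eqref{eq:density} yields
\begin{equation*}
\int_{\{c\text{ level}\}}V(c)\,\nu(dr')\le e^{-\beta'|r|/2}F_V(u)+C(e^{-K}+e^{-\beta'K/2}+K\eps).
\end{equation*}

In case (a), the right-hand side is bounded by a constant less than $1$ for suitable $K$ and $\eps$. In case (b) the same is true if $|r|>1$ or $|u-u_0|\ge\eta u_0/2$. If neither holds and $3\eps<\eta u_0/2$, every level cell with non-exceptional $r'$ is good, so only the exceptional contribution remains.

Finally, multiply the weight of the cells that are not level by a small constant. The one-step integral is then uniformly less than $1$, while the weight of a run changes by a bounded factor. Summing a geometric series proves (a) and (b).

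\section{Proof of Proposition \ref{prop:count}}
\label{app:count}

Let $T$ be reduced, with $n$ internal segments and a marking $\cL$. Unmarked cells are called \emph{ordinary}, and $B$ is the sum of their half perimeters. Let $k_\sigma$ be the number of cell sides on the bank $\sigma$, and $k_c$ the number of sides of the cell $c$. Both families sum to $4n+k$, so
\begin{equation}
\label{eq:products}
\prod_\sigma k_\sigma\le2^{4n+k},\qquad\prod_ck_c\le2^{4n+k}.
\end{equation}

Suppose that in some of the cells the midpoints of two sides are joined by a chord. Shorten the segments slightly, thicken them, and contract each bank to a point. The chords then form a plane multigraph without loops, whose vertices are banks. This is used in Steps 1 and 2.

\paragraph{Step 1: the marked cells almost form a forest.}
For $L\ge100$, let $H_L$ be the graph on banks whose edges are the cells $c\in\cL$ with $b(c)\ge L$, each joining its two rails. It is plane and simple. We claim that its cycle rank, which is its number of bounded faces, is at most $C(n+1+B)/L$.

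Call a point of a bank \emph{smooth} if it lies on a rail side of a marked cell, at distance more than $2$ from the ends of this side, and \emph{rough} otherwise. The half-disc of radius $0.95w_0$ at a smooth point lies in the marked cell. The rough points have total length at most $2B+10(n+1)$.

Call an edge $c$ of $H_L$ \emph{overhung} if both rails extend at least $L/2$ beyond the same rung of $c$. In that case, let $X_1$ be a point of the first rail, at a distance between $2$ and $2+L/4$ beyond this rung. The perpendicular at $X_1$ meets the second rail at a point $X_2$ beyond the rung, and $|X_1-X_2|<1.9w_0$ by \eqref{eq:angle}. If both points were smooth, their marked cells would be distinct, because $c$ is the only marked cell with these two rails. But their half-discs would overlap. So one of the points is rough, and the rails carry a rough length at least $L/4$ within distance $L/2$ of $c$. The edges of $H_L$ have rail sides longer than $L/2$, so a rough point is counted at most twice. Hence at most $C(n+1+B)/L$ edges are overhung.

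Now let $Q_1,\dots,Q_m$ be a cycle of edges of $H_L$, none of them overhung. Let $d_i$ be the unit vector pointing from $Q_{i-1}$ to $Q_i$ along their common bank. By \eqref{eq:angle}, $d_{i+1}$ makes an angle at most $1/L$ with $d_i$ or with $-d_i$. The second case would make $Q_i$ overhung. So if $m\le L$, all the $d_i$ are within an angle $1$ of $d_1$. Follow the cycle through the midpoints of the rail sides. This closed path alternates between steps of length at least $L-2$ in the directions $d_i$ and steps of length at most $1$. Its projection on $d_1$ would be positive, which is absurd. Thus $m>L$. After removing the overhung edges, at most $2(n+1)/L$ bounded faces are left, and the claim follows.

Go through $\cL$ in order of decreasing $b$, and reject a cell when it closes a cycle with the cells already kept. Let $\cP$ be the set of rejected cells. Then $\cL\setminus\cP$ is a forest, and the number of $c\in\cP$ with $b(c)\ge L$ is the cycle rank of $H_L$. For $L_1\ge100$,
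\begin{equation*}
\sum_{c\in\cP}\log b(c)\le(n+1)\log L_1+\int_{L_1}^\infty\frac{C(n+1+B)}{L^2}\,dL .
\end{equation*}
Choosing $L_1$ large in terms of $\kappa$, we obtain
\begin{equation}
\label{eq:paid}
\prod_{c\in\cP}b(c)^3\le C^{n+1}e^{\kappa B/4}.
\end{equation}

\paragraph{Step 2: many lines are constrained.}
Let $\eps=\delta^{1/6}$. Call a cell \emph{large} if it is ordinary and has area at least $\delta^{1/2}$. In every other cell we designate two sides, as follows.
\begin{itemize}
\item In a marked cell, take the rail sides. They make an angle at most $\eps$.
\item In an ordinary cell of diameter $d>\eps$, take two sides met by the perpendicular bisector of a diameter, one at each end of the section. The cell lies within distance $2a(c)/d$ of this diameter. By convexity, each of the two sides makes an angle at most $4a(c)/d^2\le4\eps$ with it.
\item In an ordinary cell of diameter at most $\eps$, take any two sides. Each passes within $\eps$ of a corner formed by two other sides.
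\end{itemize}
A segment that carries a designated side is \emph{constrained}. Given the lines of at most two other segments, its line lies in a set of measure at most $C\eps$ among the lines hitting any fixed unit disc. Let $n_0$ be the number of constrained internal segments and $n_1$ the number of large cells. We claim that
\begin{equation}
\label{eq:many}
n_0+n_1\ge(n-35k)/30 .
\end{equation}

Draw the chord between the designated sides of each cell that is not large. Take as vertices the banks reached by chords, one point in each large cell, and one point outside $D$. This plane multigraph has $n+1-n_1$ edges and at most $2(n_0+k)+n_1+1$ vertices. Call two edges \emph{twins} if they form the entire boundary of a face. Group the edges into maximal sequences of successive twins. By Euler's formula, the number of sequences is at most three times the number of vertices.

The quadrilateral between twin chords contains no whole cell, since every cell carries a chord or a vertex. It is therefore covered by the two convex cells of the chords, and their common boundary is a segment joining the two banks. So a sequence of $m$ edges produces a row of $m-2$ ladder cells. As $T$ is reduced, $m\le5$. Hence $n+1-n_1\le15(2n_0+2k+n_1+1)$, which implies \eqref{eq:many}.

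\paragraph{Step 3: coding.}
Let $[x]$ be the point of $\Z^2$ nearest to $x$. For a side or a segment $e$ from $x$ to $x'$, put $[e]=[x']-[x]$. For an internal segment $s$, let $\sigma(s)$ be its upper bank and $e(s)$ the longest cell side on this bank. Then $|s|\le k_{\sigma(s)}|e(s)|$. Put $\ell_s=1+|[s]|$.

The \emph{type} of $(T,\cL)$ records:
\begin{itemize}
\item the planar map of $T$, rooted at a fixed corner of $D$, and its flat angles;
\item the sets $\cL$ and $\cP$, the large cells, and the cases, sides and corners chosen in Step 2;
\item $\sigma(s)$ and $e(s)$ for every $s$, and which sides bound their cell from above.
\end{itemize}
The map has $3n+k$ edges, and there are at most $12^m$ rooted planar maps with $m$ edges \cite{tutte}. By \eqref{eq:products} there are at most $C^{n+k}$ types.

The \emph{code} consists of the type and of the points $[x]$ for all vertices $x$. A type labels the segments, and together with their lines it determines $T$. Let $I$ be the integral of $e^{-\kappa\Omega}$ over the pairs $(T,\cL)$ with a given code. It is an integral with respect to $\nu^{\otimes n}$, in which the line of $s$ ranges over the set $\Lambda_s$ of lines passing within distance $1$ of both rounded ends of $s$. We have $\nu(\Lambda_s)\le C/\ell_s$. Let $\hat B$ be half the sum of $|[e]|$ over the sides of ordinary cells, so that $|B-\hat B|\le4n+k$.

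\paragraph{Step 4: the weight of a code.}
We use the following remark. Suppose that $\nu(\Lambda_s)\le v_s$ for all $s$. For $s$ in a set $S$, let $f_s$ be a $[0,1]$-valued function of the line of $s$ and of at most two other lines, whose integral over $\Lambda_s$ is always at most $\zeta_sv_s$. Then
\begin{equation}
\label{eq:colour}
\int_{\prod\Lambda_s}\prod_{s\in S}f_s\;d\nu^{\otimes n}\le\prod_sv_s\prod_{s\in S}\zeta_s^{1/5}.
\end{equation}
Indeed, the dependency graph has out-degrees at most $2$. Every subgraph has a vertex of degree at most $4$, so five colours suffice to colour it. Keep only the factors of one colour, and integrate their lines first. The geometric mean of the five resulting bounds is \eqref{eq:colour}.

Apply this with $v_s=C$ and with one constraint indicator for each constrained segment. A large cell contributes a factor at most $e^{-\kappa\delta^{-1/2}}\le C\delta^{1/30}$. By \eqref{eq:many},
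\begin{equation}
\label{eq:boundA}
I\le C^{n+k}\delta^{(n_0+n_1)/30}\le C^{n+k}\delta^{(n-35k)^+/900}.
\end{equation}

We apply it again with $v_s=C/\ell_s$. Let $S$ be the set of $s$ for which $e(s)$ is a rail side of a marked cell $c$, and let $s'$ be the segment carrying the other rail. Take the points at one quarter and three quarters of the way between the rounded ends of the side of $c$ on $s'$. Let $X,X'$ be their projections on the line of $s'$. They lie on this side, and $m=|X-X'|$ satisfies $|[e(s)]|/3\le m\le b(c)$. Their distances $d,d'$ to the line of $s$ lie between two widths of $c$. Put
\begin{equation*}
f_s=\mathbf 1_{\{d,d'\le1,\ m\ge|[e(s)]|/3\}}\exp\Big(-\frac{\kappa m}{2\delta^2}\max\big((d-w)^2,(d'-w)^2\big)\Big).
\end{equation*}
This depends only on the code and on the lines of $s$ and $s'$. A marked cell is used at most twice, so $\prod_{c\in\cL}e^{-\kappa E(c)}\le\prod_{s\in S}f_s$. On the support of $f_s$, the measure $\nu$ has density at most $C/m$ with respect to the two signed distances. Therefore
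\begin{equation*}
\int f_s\,d\nu\le C/m^2\le Ck_{\sigma(s)}^2/\ell_s^2,
\end{equation*}
and we may take $\zeta_s=Ck_{\sigma(s)}^2/\ell_s$.

If $s\notin S$, then either $s$ is a rung of a marked cell and $\ell_s\le4$, or $e(s)$ is a side of an ordinary cell and $\ell_s\le Ck_{\sigma(s)}e^{\kappa|e(s)|/4}$. These sides are distinct and have total length at most $2B$. So $\prod_{s\notin S}\ell_s\le C^{n+k}e^{\kappa B/2}$. With \eqref{eq:colour} and \eqref{eq:products} we get
\begin{equation}
\label{eq:boundB}
I\le C^{n+k}e^{-\kappa\hat B/2}\prod_s\ell_s^{-6/5}.
\end{equation}

Take the geometric mean of \eqref{eq:boundA} and \eqref{eq:boundB} with weights $1/12$ and $11/12$, and use \eqref{eq:paid}. If $e_c$ denotes one rail side of $c$, the result is
\begin{equation}
\label{eq:code}
I\le C^{n+k}\delta^{c_0(n-35k)^+}e^{-\kappa\hat B/5}\prod_{c\in\cP}\big(1+|[e_c]|\big)^{-3}\prod_s\ell_s^{-11/10}.
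\end{equation}

\paragraph{Step 5: summation over the codes of a given type.}
Consider the following vectors of $\Z^2$:
\begin{enumerate}
\item[(1)] $[e]$ for the sides of ordinary cells, the rungs of marked cells, and the sides $e_c$ with $c\in\cP$;
\item[(2)] $[s]$ for the internal segments.
\end{enumerate}
They determine the code. Indeed, the vectors $[e]$ add up to zero around a cell, and to $[s]$ along a bank of $s$. The only unknown ones belong to rail sides of the forest $\cL\setminus\cP$. A leaf of this forest is a bank with exactly one unknown side. This side is thereby determined, and so is the opposite side of its cell. Remove the leaf and repeat. All vertices are connected to a corner of $D$ by sides of cells, so all the points $[x]$ follow.

Fix the vectors (1). We claim that the internal segments can be ordered, depending only on the type, so that each $[s]$ lies within distance $Ck_{\sigma(s)}$ of a line through the origin determined by (1) and by the earlier vectors (2).
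\begin{itemize}
\item If $s\notin S$, use a line containing $[e(s)]$.
\item If $s\in S$ and $s'$ does not bound $c$ from above, neither outward normal of the rail sides points upwards. These normals are opposite up to an angle $1/b(c)$, so $s$ is within this angle of the vertical. Since $|s|\le k_{\sigma(s)}b(c)$, we can use the vertical axis.
\item If $s\in S$ and $s'$ bounds $c$ from above, use the line containing $[s']$. This is valid by \eqref{eq:angle} and because $|s|\le2k_{\sigma(s)}|s'|$. If $s'$ is internal, it has to come before $s$.
\end{itemize}
In the last case $s\prec c\prec s'$, where $\prec$ means lying lower on some common vertical line. On the open cells and the open non-vertical segments, which are disjoint convex sets, $\prec$ has no cycle. This is a classical fact, see \cite{gy}. In a shortest cycle, take the member whose horizontal projection has the smallest right end. It shares a vertical line with both of its neighbours, so it could be skipped. This proves the claim.

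The sum of $(1+|v|)^{-11/10}$ over the $v\in\Z^2$ within distance $Ck_\sigma$ of a line through the origin is at most $Ck_\sigma$. So the sum of $\prod_s\ell_s^{-11/10}$ over the vectors (2) is at most $C^{n+k}$. Among the vectors (1), those of rungs take boundedly many values, and the others have summable factors in \eqref{eq:code}. Their sum is again at most $C^{n+k}$. Summing over types completes the proof.

\section{Proof of Proposition \ref{prop:clusters}}
\label{app:clusters}

Call a tessellation of $Q=Q(r,r')$ a \emph{block} if no internal segment is a rung of the strip and it is not a single standard cell. Let $\Gamma_1(r,r')$ be the contribution of blocks to $\Gamma(r,r')$. By \eqref{eq:split}, $\Gamma=\sum_{j\ge1}\Gamma_1^j$, where kernels are composed with respect to $\nu$.

Let $T$ be a block and $s=x(r')-x(r)=t(Q)/u_0$. The abscissae between the projections of $r$ and $r'$ have measure at least $s-(|r|+|r'|)/2$. At almost every such abscissa, the vertical section of the strip either meets an internal segment, or lies in a cell with a side on each boundary line. Such a cell is not a ladder cell, because its rungs would be internal rungs of the strip. Writing $\sum'$ for a sum over the cells that are not ladder cells, we obtain
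\begin{equation*}
\sum_cb(c)=s+\frac{|r|+|r'|}2+l(T)\ge\frac2{u_0}\sum_ct(c)-\frac1{u_0}{\sum_c}'t(c).
\end{equation*}
Hence, for $0<\zeta\le u_0$,
\begin{equation*}
\prod_cW_{p_0}(c)\le\exp\Big({\sum_c}'t(c)\Big)\prod_c\exp\Big(\Big(p_0-\frac{2\zeta}{u_0}\Big)t(c)-t(c)^2-(\beta-\zeta)b(c)\Big).
\end{equation*}
Since $p_0'(\beta)=1/u_0$, we can fix $\zeta$ so that $\beta-\zeta>1$ and $p_0-2\zeta/u_0<p_0(\beta-\zeta)$. By Lemma~\ref{lem:F}, the cell weight $V$ in the last product satisfies $\sup F_V<1$. This remains true after multiplication by $e^{\kappa_1(1+b+t^2)}$ if $\kappa_1$ is small. Corollary~\ref{cor:sub} gives
\begin{equation}
\label{eq:block}
\Gamma_1(r,r')\le Ce^{-\kappa b(Q)}\le Ce^{-\kappa s}.
\end{equation}

Suppose next that $r$ and $r'$ are steep and $s>\sqrt\delta$. Then a block has an internal segment, and so does $T^\bullet$. By \eqref{eq:sub} and Proposition~\ref{prop:count} with $k=4$, the blocks with $n(T^\bullet)>140$ contribute $o(1)e^{-\kappa s}$ as $\delta\to0$. Let $1\le n(T^\bullet)=n\le140$. An internal segment of $T^\bullet$ does not join the two boundary lines, so it ends on $r$, on $r'$ or on another internal segment. There are two possibilities.
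\begin{itemize}
\item One of the $n$ lines is not steep. Its direction is then within $C\sqrt\delta$ of the horizontal.
\item One of the $n$ lines hits the section of the strip by a steep line, which is $r$, $r'$ or another of the $n$ lines. This section has length at most $2\sqrt\delta$.
\end{itemize}
Such $n$-tuples of lines hitting $Q$ have measure at most $C\sqrt\delta\,(1+b(Q))^n$, and each supports a bounded number of tessellations. Using \eqref{eq:sub} again,
\begin{equation}
\label{eq:blocksmall}
\Gamma_1(r,r')\le o(1)\,e^{-\kappa s/2}.
\end{equation}

The rungs that are not steep have measure at most $C\delta$ per unit length. By \eqref{eq:block}, $\Gamma_1(r,\cdot)$ has mass at most $C$, and mass at most $C\delta$ on these rungs. If $r$ is steep, its total mass is $o(1)$, by \eqref{eq:block} and \eqref{eq:blocksmall}. So $\Gamma_1^2(r,\cdot)$ has mass $o(1)$ for every $r$. Summing over $j$ gives both statements on integrals. Bounding the last block by \eqref{eq:block} gives $\Gamma\le C$.

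\section{Proof of Proposition \ref{prop:ladder}}
\label{app:ladder}

If $Q$ is good but not long, $t(Q)$ is bounded. Replacing $p_*$ by $p_0-1$ changes the integral by a bounded factor, and Corollary~\ref{cor:sub} applies.

Let $Q$ be long. At the cost of a factor $4$, we may treat a single placement. Let $x_0<x_1$ be the positions of the pulled back rungs. We take $2\eta\le\eta_1$, and $\delta$ so small that $|\lambda_*-1|$ and $|p_*-p_0|$ are at most $\eta$. Put
\begin{equation*}
\epsilon=|g|+e^{-\kappa_1M/8},\qquad\chi(x)=c_2(\lambda(x)-\lambda_*)^2-C_2\,\epsilon,
\end{equation*}
with constants $c_2\le1$ and $C_2$ chosen below. We shall prove that
\begin{equation}
\label{eq:tilted}
\exp\Big(\int_{x_0}^{x_1}\chi(x)\,dx\Big)\int e^{\kappa U_M}\prod_cW(c)\;dm_Q\le C .
\end{equation}

Distribute $\int\chi$ and $U_M$ among the parts in \eqref{eq:decomposition}. By \eqref{eq:share}, and because $|\lambda'|\le2|g|$, the share of a piece starting at $x$ is now at most
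\begin{equation*}
\tilde\omega_x(\gamma)=\omega_{\lambda(x),p_*}(\gamma)\exp\Big(\chi(x)|\gamma|+C_1\min(\eta,|g|N)N+\kappa N\mathbf 1_{\{N>M\}}\Big),
\end{equation*}
where $C_1$ does not depend on $\eta$, $c_2$ or $C_2$.

Let $\varphi(y)=\int\omega_{\lambda(x),p_*}e^{y|\gamma|}d\gamma$ for $|y|\le\kappa_1/4$. There is $m>0$, independent of $\eta$, $x$ and $\delta$, with $m\le\varphi'\le1/m$. The upper bound comes from \eqref{eq:moment}, and the lower bound from the clusters made of a single rung. Suppose that $C_1\eta+\kappa$, $9\eta^2$ and $C_2\epsilon$ are at most $\kappa_1/4$. From $e^y\le1+ye^y$, \eqref{eq:moment} and \eqref{eq:quadratic},
\begin{align*}
\int\tilde\omega_x\,d\gamma&\le\varphi(\chi(x))+C_3\epsilon\\
&\le1-\Big(c_1-\frac{c_2}m\Big)(\lambda(x)-\lambda_*)^2-(mC_2-C_3)\,\epsilon ,
\end{align*}
where $C_3$ is also independent of $\eta$, $c_2$ and $C_2$. Choose $c_2=\min(1,mc_1)$ and $C_2=C_3/m$. Then choose $\eta$ and $\kappa$ small and $M_0$ large. The conditions above are met since $|g|\le3\eta/100$, and we obtain $\int\tilde\omega_x\,d\gamma\le1$.

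The kernels $\tilde\omega_x$, restricted to pieces that end before $x_1$, thus define an increasing sub-Markov chain of positions. We have $\tilde\omega_x\le\omega_{1,p_0}e^{\kappa_1N}$, and under the latter weight the length of the standard cell has a bounded density. So there is a constant $s_0>0$ such that steps of length at most $s_0$ have mass at most $1/2$. The expected number of visits of the chain to any interval of length $s_0$ is then at most $2$.

The share of the last standard cell, of length $s$, is at most $Ce^{-s}$ because of the Gaussian factor. Hence, for given end parts, the sum over the number of pieces of the integral over the pieces and the last standard cell is at most $C$. The share of an end part is at most $Ce^{C(\eta+\kappa)N}\prod_cW_{p_0}(c)$. If $\eta$ and $\kappa$ are small enough, Proposition~\ref{prop:clusters} and its mirror image bound the integral over each end part. The bound $\Gamma\le C$ covers the tessellations without a standard cell. This proves \eqref{eq:tilted}.

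As a function of the abscissa $X$ in $Q$, $\lambda=\lambda_0+gX$ is affine, and $dX=\lambda^2dx$. Each width of $Q$ equals $w_0(\lambda(x_i)+O(1/b(Q)))$ for $i=0$ or $1$. The mean square of an affine function on an interval is at least a quarter of its maximal square. Therefore
\begin{equation*}
\int_{x_0}^{x_1}(\lambda-\lambda_*)^2dx\ge E(Q)/C-C .
\end{equation*}
Moreover $x_1-x_0\le2b(Q)$ and $|g|b(Q)\le3\eta$. The proposition follows from \eqref{eq:tilted}, with $\eps_M=2C_2e^{-\kappa_1M/8}$, after decreasing $\kappa$ if necessary.

\section{Proof of Proposition \ref{prop:global}}
\label{app:global}

In the two upper bounds below the constants do not depend on $\delta$, and $\delta$ is taken small at the end.

\paragraph{Upper bound.}
We integrate over the contents of the cells of $T^\circ$, using \eqref{eq:split}. Good ladders are covered by Proposition~\ref{prop:ladder}. The content of any other ladder cell is a run without a good cell. By Lemma~\ref{lem:F}, Proposition~\ref{prop:runs}(b) applies to $W_{p_0}e^{3\kappa(b+t)}$ for small $\kappa$, and $p_*\le p_0+\kappa$ for small $\delta$. The remaining cells are cells of $T$. So every cell $c$ that is not long has weight at most $Ce^{-2\kappa(b(c)+t(c))}$. The half perimeters of the long cells add up to at most $Ct(D)$. With $\Sigma=n(T^\circ)+\Omega(T)+U_M(T)$, Proposition~\ref{prop:count} gives
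\begin{equation}
\label{eq:upper}
\int e^{\kappa\Sigma}\prod_cW(c)\;dm_D\le C^ke^{C\eps_Mt(D)}.
\end{equation}

\paragraph{The boundary weight.}
We claim that, for $p=p_0-1$ and for $p=p_*$,
\begin{equation}
\label{eq:boundary}
\int4^{n_\partial(T)}\prod_cW_p(c)\;dm_D\le C^ke^{Cb(D)}.
\end{equation}
For $p=p_0-1$, repeat the proof of Corollary~\ref{cor:sub}. The segments of $T^\bullet$ bring a factor at most $16^{n(T^\bullet)}$. The runs with a rail on $\partial D$ are estimated by Proposition~\ref{prop:runs}(c), and the lengths $x$ involved add up to at most $2b(D)$.

For $p=p_*$, repeat the proof of \eqref{eq:upper} with $M=\infty$ in the same way. The only new case is a good ladder $Q$ with a rail side of length $x$ on $\partial D$. There $b(Q)$, $t(Q)$ and, if $Q$ is long, $E(Q)$ are at most $C(1+x)$. By the case $p=p_0-1$ applied to $Q$, its contents have weight at most $Ce^{Cx}$. This is within a factor $Ce^{Cx}$ of the bound used before, and \eqref{eq:boundary} follows.

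From here on, constants may depend on $\delta$ and $D$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:upper2}
\int e^{\kappa\Sigma/2}\,\vartheta^{\,n_\partial}\prod_cW(c)\;dm_{RD}\le\exp(CR+C\eps_MR^2).
\end{equation}

\paragraph{Lower bound.}
Rotate $D$ so that no side is horizontal. Take the $O(R)$ lines of $\R\times w\Z$ that cross $RD$ at distance at least $1$ from its top and bottom vertices. Replace each of them by any line that stays within $R^{-4}$ of it over the horizontal projection of $RD$. Each such set of lines has measure at least $R^{-9}/C$. The corresponding chords cut $RD$ into slabs and two regions of bounded diameter. These two regions, and the slabs shorter than a large constant, are left undivided and have weight at least $1/C$ each.

In any other slab, the two chords face each other except in two end regions of bounded diameter. Pull the central part back by $\Phi$, for which $|g|$ and $|\lambda-\lambda_*|$ are $O(R^{-4})$. Put a steep rung in a unit interval near the left end. Then add pieces until, for the first time, one ends in a given unit interval near the right end. For independent pieces with density $\omega_*$, the renewal theorem \cite[Chapter XI]{feller} shows that this happens with probability at least $1/C$. By the law of large numbers, we may also require that their total size be at most $CR$. By \eqref{eq:share}, the true weight of the pieces is then within a bounded ratio of $\prod\omega_*$. The two end cells have bounded diameter. So each slab has total weight at least $1/C$.

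Different choices give different tessellations, and $\vartheta\ge1$. Hence
\begin{equation}
\label{eq:lower}
\int\vartheta^{\,n_\partial}\prod_cW(c)\;dm_{RD}\ge\exp(-CR\log R).
\end{equation}

The estimate of $Z(RD)$ follows from \eqref{eq:cells}, \eqref{eq:lower} and \eqref{eq:upper2} with $M=\infty$. Dividing \eqref{eq:upper2} by \eqref{eq:lower} bounds $\mean e^{\kappa\Sigma/2}$, and Jensen's inequality gives \eqref{eq:global}.

\section{Proofs of Theorem \ref{thm:main}(iii) and Proposition \ref{prop:gnz}}
\label{app:limit}

Regularity is understood with the values \eqref{eq:choice}, so $\XX_R$ is regular with probability tending to $1$. Orient the segment of $\TT_R^\circ$ nearest to $\XX_R$. Pass to a subsequence along which its direction and its signed distance to $\XX_R$ converge jointly in distribution. The limit defines a random grating with spacing $w$.

Fix a disc centred at $\XX_R$, with a radius independent of $R$. When $\XX_R$ is regular, this disc meets a bounded number of long cells $Q_j$ of $\TT_R^\circ$. Near $\XX_R$, their rails are within $o(1)$ of the grating through the nearest segment. By Proposition~\ref{prop:maximal} and \eqref{eq:split}, the contents of the $Q_j$ are conditionally independent given $\TT_R^\circ$ and $\XX_R$, with densities proportional to $\prod_cW(c)$. The boundary weight plays no role, since no side of $Q_j$ lies on $\partial(RD)$.

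Pull each $Q_j$ back to the reference strip, with a common orientation and with the projection of $\XX_R$ at abscissa $0$. On bounded sets, the corresponding map $\Phi$ tends to $A_{\lambda_*}$ together with its derivative. It suffices to show that, in any fixed window $[-H,H]$, the pulled back contents converge in total variation to independent stationary renewal processes, independent of the grating.

\paragraph{Localisation.}
Let $\mathcal E_M$ be the event that, in every $Q_j$, each of the intervals $[-8M,-4M]$ and $[4M,8M]$ contains a standard cell. An interval of length $4M$ that contains none is covered by at most two standard cells and one cluster or end part. One of these is longer than $M$. So the regular points for which $\mathcal E_M$ fails have area at most $CU_M(\TT_R)$, where $C$ depends on the radius of the disc but not on $M$. By \eqref{eq:global},
\begin{equation*}
\limsup_{R\to\infty}\mathbb P(\mathcal E_M\text{ fails})\le C\eps_M .
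\end{equation*}

On $\mathcal E_M$, let $r^-$ be the right rung of the first standard cell in $[-8M,-4M]$, and $r^+$ the left rung of the last one in $[4M,8M]$. This selection does not depend on the content of $Q(r^-,r^+)$. Given everything outside these quadrilaterals, their contents are therefore independent, with densities proportional to \eqref{eq:pullback}.

For fixed $M$, replacing $\Phi$ by $A_{\lambda_*}$ changes the logarithm of \eqref{eq:pullback} by $o(1)N$ as $R\to\infty$. Both densities are at most $Ce^{\kappa_1N/2}\prod_cW_{p_0}(c)$. The integral of $e^{\kappa_1N}\prod_cW_{p_0}(c)$ over the tessellations of $Q(r^-,r^+)$ is bounded in terms of $M$, by Proposition~\ref{prop:clusters} and because there are at most $16M/\sqrt\delta$ standard cells. The total masses are bounded below by the weight of the undivided quadrilateral. So the replacement changes the conditional law by $o(1)$ in total variation, uniformly in $r^\pm$.

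\paragraph{Parallel rails.}
For $\Phi=A_{\lambda_*}$, the density factorises exactly along \eqref{eq:decomposition}, and each piece has weight $\omega_*$. Let $\mu$ be the mean length of a piece. Let $m_-$ be the total mass of the left end part, and $m_+$ that of the last standard cell together with the right end part. These masses are bounded below, since end parts may be empty. By Proposition~\ref{prop:clusters}, they are bounded above and the corresponding lengths have exponential tails, uniformly in the steep rungs $r^\pm$. The same proposition shows that the tessellations without a standard cell have a mass tending to $0$ as $M\to\infty$.

The length of a piece has a density, and the weight of a standard cell is a directly Riemann integrable function of its length. The key renewal theorem \cite[Chapter XI]{feller} states that the convolution of such a function with the renewal measure is bounded and tends to its integral divided by $\mu$. As $M\to\infty$, it gives the following three limits, uniformly in $r^\pm$.
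\begin{itemize}
\item The total mass is $m_-m_+/\mu+o(1)$.
\item The weight of everything to the left of a piece boundary at a fixed abscissa has density $m_-/\mu+o(1)$.
\item The weight of everything to the right of such a boundary is $m_+/\mu+o(1)$.
\end{itemize}
Consider the last piece boundary before $-H$, and the pieces $\gamma_1,\dots,\gamma_i$ that follow it up to the first boundary after $H$. Their joint density tends to $\mu^{-1}\omega_*(\gamma_1)\cdots\omega_*(\gamma_i)$. This is their probability density in the stationary renewal process. By Scheff\'e's lemma, the convergence holds in total variation.

Letting $R\to\infty$ and then $M\to\infty$, we conclude that $\TT_R-\XX_R$ converges along the subsequence to the crystal on the limiting grating. For a fixed vector $v$, the laws of $\XX_R$ and $\XX_R+v$ differ by $o(1)$ in total variation. So the limit is stationary, and so is its grating. This proves Theorem~\ref{thm:main}(iii).

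\paragraph{Georgii--Nguyen--Zessin formulae.}
The lines of a grating have no ends, so every split, merge or flip of a crystal takes place within one strip. By monotone convergence, it is enough to treat non-negative test functions supported on moves whose modified cells lie in a fixed bounded part of one strip. Define $\mathcal E_M$ and $r^\pm$ for this strip, with $M$ large. By the exact factorisation above, on $\mathcal E_M$ and given the outside, the content of the quadrilateral between $r^-$ and $r^+$ follows the model \eqref{eq:model} with $\vartheta=1$. Its density is positive, so the finite-volume formulae of \cite[Section 4]{kams} apply to it. Both formulae therefore hold for the crystal with the indicator of $\mathcal E_M$ inserted on each side. The probability of $\mathcal E_M$ tends to $1$ as $M\to\infty$, which proves Proposition~\ref{prop:gnz}.

\end{document}
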